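# Gaussian Equivalence for Sufficiently Smooth Sparse Multinomial Data on Tables of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baek (1998) estimated sparse multinomial probabilities by treating the cell frequencies as regression data, with no conditions at the ends of the table. We ask when a table is asymptotically equivalent to Gaussian regression in the sense of Le Cam. The cells may lie anywhere in a compact set of upper Minkowski dimension $D$. Their probabilities are arbitrary known weights times an unknown function, which is bounded away from zero and has Hölder smoothness $s>D/2$. We show that equivalence holds if and only if the expected number of isolated observations tends to zero. When the expected cell counts are bounded away from zero, this happens exactly when a uniformly sparse consistent estimator exists. It follows that estimating such a density relative to any fixed, compactly supported probability measure is equivalent to white noise when $s$ exceeds half the upper Minkowski dimension of the support. Under a mild lower bound on the measure of small balls, equivalence fails below this value.

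**Keywords:** Sparse multinomial; Asymptotic equivalence; Sparse consistency; Structural zeros; Local polynomial regression

## 1. INTRODUCTION

Suppose that $N$ observations fall into $m$ cells with probabilities $p_1,\dots,p_m$, giving counts $n_1,\dots,n_m$. If $N/m$ is small, a single count says little about its cell, and we must borrow from the neighbouring cells. Simonoff (1983) showed that smoothness can then give *sparse consistency*, meaning that $\max_i|\hat p_i/p_i-1|\to0$ in probability.

Burman (1987) and Hall and Titterington (1987) studied kernel estimators under conditions at the ends of the table, and Dong and Simonoff (1994) removed those conditions with boundary kernels. Baek (1998) wrote the Hall–Titterington estimator as a regression smoother of the frequencies and replaced it by the local linear smoother, which adjusts to the boundary by itself. Aerts, Augustyns and Janssen (1997) studied local polynomial fitting independently.

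This raises a general question. Can every method and every lower bound for Gaussian regression be carried over to a sparse table, whatever its boundary looks like? Tables with several ordered variables may have structural zeros, uneven scores and very unequal exposures, so their boundary can be much worse than two end points.

For bounded losses, the question is whether the Le Cam distance between the two experiments tends to zero. The closest results work under the following restrictions.

- Carter (2002), Ouimet (2021): the $p_i$ are of the same order, and $m$ is small compared with $\sqrt N$.
- Nussbaum (1996), Grama and Nussbaum (1998), Brown, Carter, Low and Zhang (2004): the sample space is an interval, or the design is equally spaced on one.
- Mariucci (2015), Ray and Schmidt-Hieber (2018): the sample space is again an interval, but the density may be small, through a known factor or at a controlled rate.

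Ray and Schmidt-Hieber (2018) point out that their Haar coupling does not reach the smoothness needed in higher dimensions. Reiß (2008) treats several dimensions, but starts from data that are already Gaussian. Bertin, Klutchnikoff and Ouimet (2023) treat complicated domains for pointwise estimation.

We let the locations of the cells and their known baseline weights be arbitrary. The unknown factor is bounded away from zero, and its smoothness $s$ exceeds half the dimension $D$ of a set containing the cells. We prove that isolated observations are then the only obstacle to equivalence. In particular, uniform sparse consistency, which concerns one estimation problem and specifies no rate, forces equivalence for all bounded decision problems. With the two derivatives assumed by Baek, this covers one-, two- and three-way tables of every shape.

Section 2 gives the necessary and sufficient condition. Section 3 applies it to densities, shows that $D/2$ cannot be lowered, and gives examples. We do not treat the critical case $s=D/2$. The longer proofs are in the Appendix.

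## 2. A REGRESSION EXPERIMENT FOR CELL PROBABILITY

Let $E\subset[0,1]^d$ be compact, and let $m_l$ be the number of half-open dyadic cubes of side $2^{-l}$ that meet it. Its upper Minkowski dimension is
$$D=\limsup_{l\to\infty}\,l^{-1}\log_2m_l .$$
A *table on $E$* consists of cells $i=1,\dots,m$ with known locations $x_i\in E$ and known weights $\mu_i>0$ that sum to one. One may always take $E=[0,1]^d$ and $D=d$. We regard $\mu$ as a measure, both on the cells and on their locations. We write $B(x,r)$ for a closed ball.

Fix $s>0$ and $L>1$, and put $\ell=\lceil s\rceil-1$. Let $H=H(s,L)$ consist of the functions $f\ge1/L$ on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are Hölder with exponent $s-\ell$ and constant $L$. We assume that
$$p_i=\mu_if(x_i),\qquad f\in H,\qquad \sum_i p_i=1. \tag{2.1}$$
Baek's cell probabilities are the integrals of a density $f_0$ over $m$ equal intervals. If $f_0\in H$, they have the form (2.1) with $\mu_i=1/m$, $x_i=(i-1)/(m-1)$ and $f(x)=\int_0^1f_0(\{(m-1)x+t\}/m)\,dt$.

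We compare three experiments with parameter $f$. In $\mathcal M$ we observe the multinomial counts. In $\mathcal P$ we observe independent Poisson counts with means $Np_i$. In $\mathcal G$ we observe
$$y_i=\sqrt{p_i}+\frac{\zeta_i}{2\sqrt N},\qquad i=1,\dots,m, \tag{2.2}$$
with independent standard normal $\zeta_i$. A subscript, as in $\mathcal P_J$, means that only the cells in $J$ are observed. The experiments $\mathcal P$ and $\mathcal G$ also make sense for real $N$ and without the constraint $\sum p_i=1$.

The Le Cam distance between experiments $\{P_f\}$ and $\{Q_f\}$ is
$$\Delta=\max\Big\{\inf_K\sup_f\|KP_f-Q_f\|,\ \inf_{K'}\sup_f\|K'Q_f-P_f\|\Big\}.$$
Here $K,K'$ are Markov kernels that do not depend on $f$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For a loss with values in $[0,1]$, any risk function in one experiment can be matched in the other up to an error arbitrarily close to $\Delta$.

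We first bound $\Delta$ by the bias and variance of linear smoothers. For a vector $g$, put $\|g\|_q^q=\sum\mu_i|g_i|^q$ and $\|g\|_\infty=\max|g_i|$. Operations on vectors are taken cell by cell.

**Theorem 2.1** Let $\mu_i>0$, $\sum\mu_i\le1$ and $N\ge1$. Let $p_i=\mu_if_i$, where $f$ ranges over a set $\mathcal F\subset[1/C_0,C_0]^m$. Suppose that matrices $S_0,S_1,\dots$ satisfy
$$\|S_kg\|_2\le C_0\|g\|_2\ \text{ for all }g,\qquad \max_i\sum_j\frac{S_k(i,j)^2}{\mu_j}\le C_04^k, \tag{2.3}$$
$$\|S_kf-f\|_\infty+\|S_k\sqrt f-\sqrt f\|_\infty\le\epsilon_k\ \text{ for all }f\in\mathcal F. \tag{2.4}$$
Put $\beta_k=\sum_{l\ge k}2^{l-k}\epsilon_l$. Then for every $k\geq 0$,
$$\Delta(\mathcal P,\mathcal G)\le C\sqrt N\Big(\frac{4^k}{N}+\beta_k^2\Big),$$
where $C$ depends only on $C_0$.

We next turn to the boundary. In an irregular table, a local polynomial fit may have a large variance at some cells. Deleting those cells creates a new boundary, which may call for further deletions. The following lemma says that this process can be made to stop before half the weight is lost, for all bandwidths at once.

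**Lemma 2.1** Let $\sigma>0$ and $\sigma D<s$. Every table on $E$ has a set $J$ of cells with $\mu(J)\ge1/2$, and matrices $S_k$ indexed by $J\times J$, such that (2.3) and (2.4) hold on $J$ for all $f\in H$ with $C_0=L$ and $\epsilon_k=C4^{-\sigma k}$. The constant $C$ depends only on $E,s,L,\sigma$.

Together these results describe every table.

**Theorem 2.2** Let $s>D/2$ and $0<\gamma<(2s-D)/(4s+2D)$. For every table on $E$ and all $1\le T\le N$, there is a set $R$ of cells with $N\mu(R)\le T$ such that, under (2.1),
$$\Delta(\mathcal M,\ \mathcal G_{R^c}\otimes\mathcal P_R)\le CT^{-\gamma}.$$
The constant $C$ depends only on $E,s,L,\gamma$.

*Proof.* Write $\gamma=(2\sigma-1)/(4\sigma+2)$, so that $\sigma>1/2$ and $\sigma D<s$. On the set $J$ of Lemma 2.1 we have $\beta_k\le C4^{-\sigma k}$. Theorem 2.1, with $4^k$ of order $N^{1/(2\sigma+1)}$, gives
$$\Delta(\mathcal P_J,\mathcal G_J)\le CN^{-\gamma} \tag{2.5}$$
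over the whole of $H$.

Let $R_0$ be the set of all cells, and put $N_j=N\mu(R_j)$. While $N_j>T$, apply (2.5) to the table $R_j$ with weights $\mu_i/\mu(R_j)$ and sample size $N_j$. This does not change the Poisson and Gaussian experiments on $R_j$, which depend only on the products $N\mu_i$. We obtain a set $J_j$, and put $R_{j+1}=R_j\setminus J_j$. Since $N_{j+1}\le N_j/2$, we reach a set $R$ with $N\mu(R)\le T$.

The Le Cam distance is subadditive over products, so
$$\Delta(\mathcal P,\mathcal G_{R^c}\otimes\mathcal P_R)\le C\sum_{j:N_j>T}N_j^{-\gamma}\le CT^{-\gamma}.$$
Finally, Lemma A.2 with $\alpha=s/\sigma$ gives $\Delta(\mathcal M,\mathcal P)\le CN^{-\sigma/(2\sigma+1)}\le CT^{-\gamma}$. ∎

Thus, to any fixed accuracy, the non-Gaussian part of a table is carried by a bounded expected number of observations. To decide when that part disappears, define the set of isolated cells
$$I(r,U)=\{i:\ N\mu(B(x_i,r))\le U\}.$$
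The next theorem is our main result.

**Theorem 2.3** Let $s>D/2$, and consider any sequence of tables on $E$ under (2.1), with $N\to\infty$. The following are equivalent.

(a) $\Delta(\mathcal M,\mathcal G)\to0$.

(b) Uniformly over pairs of parameters, the two-point subexperiment of $\mathcal M$ is within Le Cam distance $o(1)$ of some pair of normal distributions with variance one.

(c) $N\mu(I(r,U))\to0$ for all fixed $r,U>0$.

The following condition implies these three, and it is equivalent to them if $\liminf N\min_i\mu_i>0$.

(d) There are estimators with $\sup_fP_f(\max_i|\hat p_i/p_i-1|>\epsilon)\to0$ for every $\epsilon>0$.

**Remark 2.1:** Condition (c) plays the part of the Lindeberg condition. It does not involve $s$, and it can be checked from the layout of the table. By (b), if it fails, then no other Gaussian shift experiment can replace (2.2). The proof gives a finite-sample bound: for $\gamma$ as in Theorem 2.2, $r>0$, $1\le T\le N$ and $U\ge2T$,
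$$\Delta(\mathcal M,\mathcal G)\le C\Big\{T^{-\gamma}+\sqrt T\,\big(r^{s\wedge1}+U^{-1/2}\big)+\sqrt{N\mu(I(r,U))}\Big\}. \tag{2.6}$$

**Remark 2.2:** The weights may be arbitrarily small, but they are known. The lower bound on the unknown factor cannot simply be dropped, as Ray and Schmidt-Hieber (2019) showed on the interval.

## 3. APPLICATION TO DENSITIES AND EXAMPLES

Now let $\mu$ be a fixed probability measure with support $E$. In the experiment $\mathcal D_N$ we observe $N$ independent draws from $f\,d\mu$, where $f\in H$ and $\int f\,d\mu=1$. In $\mathcal W_N$ we observe
$$dY=\sqrt f\,d\mu+\frac{dW}{2\sqrt N},$$
where $W$ is Gaussian white noise with $\operatorname{Var}W(A)=\mu(A)$.

**Theorem 3.1**

(i) If $s>D/2$, then $\Delta(\mathcal D_N,\mathcal W_N)\to0$.

(ii) Suppose that for every $\eta>0$ and all sufficiently small $r$,
$$\inf_{x\in E}\mu(B(x,r))\ge\exp(-r^{-\eta}). \tag{3.1}$$
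If $s<D/2$, then $\limsup_N\Delta(\mathcal D_N,\mathcal W_N)>0$.

Part (i) needs no regularity of the measure or its support. For Lebesgue measure on an interval, it is the theorem of Nussbaum (1996), and part (ii) follows from Brown and Zhang (1998).

Any polynomial lower bound on the measure of balls implies (3.1). For the Cantor measure, the critical smoothness is therefore $\log2/(2\log3)$. Next consider the law of a number whose binary digits are independent with success probability $\theta\in(0,1)$. Its support is $[0,1]$, so its critical smoothness is $1/2$ for every $\theta$, although its Hausdorff dimension tends to zero with $\theta$.

**Remark 3.1:** The value $D/2$ in Theorem 2.3 cannot be lowered for any $E$. Choose one point of $E$ in each dyadic cube of level $l\ge1$ that meets it, and give that point mass $2^{-l}/m_l$. The resulting measure satisfies (3.1). Its discretizations in the proof of Theorem 3.1(i) satisfy $\min_iN\mu(B(x_i,r))\to\infty$ for every $r$, which gives (c) and (d). If $s<D/2$ they violate (a), since otherwise that proof would contradict part (ii) for a smaller constant $L>1$.

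We finish with two kinds of sparse table, taking $s=2$.

First let $\mu_i$ be the cell probabilities of the Beta(3,3) or Beta(.6,.6) density used in Baek's simulations. One density vanishes at the boundary and the other is unbounded. In both cases $\min_i\mu(B(x_i,r))$ is bounded away from zero, uniformly in $m$. So model (2.1) around either baseline is equivalent to regression, however fast $m$ grows.

Second, take a grid of spacing $1/n$ in dimension $d\le3$, with an arbitrary pattern of structural zeros. Give the remaining $m$ cells equal weights, and let $m\to\infty$ with $N/m$ bounded away from zero and infinity. If these cells form a connected subset of the grid, then each ball $B(x_i,r)$ contains at least $\min(m,rn)$ of them. Hence the table is equivalent to regression, even if every cell is a boundary cell. In contrast, a single cell at a fixed distance from all the others destroys both equivalence and sparse consistency.

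## APPENDIX

Constants $C$ never depend on the table, on $N$, or on the parameter. We often use the following fact. Two Poisson vectors or processes with intensities $\lambda,\lambda'$ have total variation distance at most
$$\Big\{\int(\sqrt\lambda-\sqrt{\lambda'})^2\Big\}^{1/2}. \tag{A.1}$$
The same bound holds for Gaussian observations with unit noise and means $2\sqrt\lambda$, $2\sqrt{\lambda'}$.

The first lemma moves Poisson noise to Gaussian noise along a flow. Bounding a transport cost by integrating a velocity goes back to Otto and Villani (2000), and Bonis (2020) uses Hermite expansions for this purpose. Here we follow the likelihood ratios along the flow.

**Lemma A.1** Let $\nu_i>0$ and $N>0$, and take all norms with weights $\nu$. Let $A_0=0,A_1,A_2,\dots$ satisfy (2.3) with these weights. Let $P_u$ be the law of independent Poisson variables with means $N\nu_ie^{u_i}$. Let $G_u$ be the law of independent normal variables with means $N\nu_iu_i$ and variances $N\nu_i$. Put
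$$b_2=\sum_k2^k\|u-A_ku\|_2,\qquad b_4=\sum_k\|A_{k+1}u-A_ku\|_4 .$$
There are kernels $K,K'$, not depending on $u$, such that
$$\|KP_u-G_u\|+\|K'G_u-P_u\|\le C(b_2+\sqrt N\,b_4^2)$$
whenever $\|u\|_\infty\le C_0$ and $\sup_k\|A_ku\|_\infty\le C_0$. The constant depends only on $C_0$.

*Proof.* Define $A_v$ for real $v\ge0$ by linear interpolation, and let $a_{v,i}$ be its $i$th row. Let $e_i$ be the $i$th unit vector. Put $k(t)=\max(0,\lfloor\log_4t\rfloor)$.

*Step 1: reduction to an exponential family.* Give each counted observation an independent uniform label in $[0,N]$. This produces Poisson processes with intensities $\nu_ie^{u_i}$. Replace the intensity at time $t$ by $\nu_i\exp(a_{k(t),i}\cdot u)$. By (A.1), the error is at most
$$C\Big\{\int_0^N\|u-A_{k(t)}u\|_2^2\,dt\Big\}^{1/2}\le Cb_2 .$$
Let $\Pi_i$ be the $i$th process minus $\nu_i\,dt$. In the new experiment, the likelihood ratio with respect to $u=0$ is proportional to $\exp(u\cdot Z_0)$, where
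$$Z_0=\sum_i\int_0^Na_{k(r),i}\,\Pi_i(dr).$$
So $Z_0$ is sufficient. Below, $\mathbb E$ denotes expectation at $u=0$.

*Step 2: interpolation.* Let $\Pi_i'$ be compensated Poisson processes with intensities $\nu_i/8$. Let $W_t$ be Brownian motion with covariance $\Sigma_t=(t/2)\operatorname{diag}(\nu)$. Take all the processes independent, and define
$$Z_t=\sum_i\int_t^Na_{k(r),i}\,\Pi_i(dr)+\sum_i\int_0^t2a_{k(r),i}\,\Pi_i'(dr)+W_t,\qquad 0\le t\le N,$$
$$Z_t=\sum_i\int_{t-N}^N2a_{k(r),i}\,\Pi_i'(dr)+W_t,\qquad N\le t\le2N.$$
The first stage builds up Gaussian noise while preserving third cumulants, and the second removes the remaining jumps. Tilting the law of $Z_{2N}=W_{2N}$ by $e^{u\cdot z}$ gives $G_u$.

For $t<N$ put $k=k(t)$ and $(c_1,c_2)=(-1,1/8)$. For $t>N$ put $k=k(t-N)$ and $(c_1,c_2)=(0,-1/8)$. Let $F$ be either smooth with compact support or of the form $e^{u\cdot z}$. With $\partial_a=a\cdot\nabla$, write
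$$\tau(a)=\mathbb E\,\partial_a^2F(Z_t),\qquad \varrho(a)=\mathbb E\{F(Z_t+a)-F(Z_t)-\partial_aF(Z_t)\}-\tfrac12\tau(a).$$
Since $c_1/2+2c_2=-1/4$ in both stages, the Poisson and Brownian generators give, except at finitely many $t$,
$$\frac d{dt}\mathbb EF(Z_t)=\sum_i\nu_i\Big\{c_1\varrho(a_{k,i})+c_2\varrho(2a_{k,i})+\tfrac14\tau(e_i)-\tfrac14\tau(a_{k,i})\Big\}.$$

Put
$$\xi(a)=a^T\Sigma_t^{-1}W_t,\qquad \Theta(a)=\exp\{\xi(a)-\tfrac12\operatorname{Var}\xi(a)\}-1-\xi(a).$$
Gaussian integration by parts and the formula for a shifted Gaussian density give
$$\tau(e_i)-\tau(a)=\mathbb E\{\partial_{e_i-a}F(Z_t)\,\xi(e_i+a)\},\qquad \nabla\varrho(a)=\mathbb E\{\nabla F(Z_t)\,\Theta(a)\}.$$
Let $\Psi(a)=c_1\Theta(a)+2c_2\Theta(2a)$. Integrating along the path $a_{v,i}$, $0\le v\le k$, which starts at zero, we obtain
$$\frac d{dt}\mathbb EF(Z_t)=\mathbb E\{V_t\cdot\nabla F(Z_t)\}, \tag{A.2}$$
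where
$$V_t=\frac14\sum_i\nu_i(e_i-a_{k,i})\,\xi(e_i+a_{k,i})+\sum_{l<k}\int_l^{l+1}\sum_i\nu_i(a_{l+1,i}-a_{l,i})\,\Psi(a_{v,i})\,dv. \tag{A.3}$$

*Step 3: the coupling.* We use the superposition principle (Ambrosio, Gigli and Savaré (2008), Theorem 8.2.1), which states the following. Suppose that a weakly continuous family of probability laws $\pi_t$ on $\mathbb R^m$ solves $\partial_t\pi_t+\operatorname{div}(\bar V_t\pi_t)=0$ in the distributional sense on a bounded time interval. Suppose also that $\iint|\bar V_t|^q\,d\pi_t\,dt<\infty$ for some $q>1$. Then there is a process $X_t$ with absolutely continuous paths and marginals $\pi_t$ such that $\dot X_t=\bar V_t(X_t)$ for almost every $t$.

By (A.2), the laws of $Z_t$ solve this equation with $\bar V_t(z)=\mathbb E(V_t\mid Z_t=z)$. We may take $q=3/2$, because $V_t=W_t/(2t)$ near zero and $\mathbb E|V_t|^2$ is bounded elsewhere. The process $X$ does not depend on $u$.

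Let $\kappa(t)=\log\mathbb Ee^{u\cdot Z_t}$ and $\mathcal L_t(z)=e^{u\cdot z-\kappa(t)}$. A star will denote moments under the tilted measure $\mathcal L_t(Z_t)\,dP$. Taking $F=e^{u\cdot z}$ in (A.2) shows that $\kappa'(t)=\mathbb E^*(u\cdot V_t)$. Also
$$\frac d{dt}\mathcal L_t(X_t)=\mathcal L_t(X_t)\{u\cdot\bar V_t(X_t)-\kappa'(t)\}.$$
Jensen's inequality therefore gives
$$\mathbb E|\mathcal L_{2N}(X_{2N})-\mathcal L_0(X_0)|\le\int_0^{2N}\{\operatorname{Var}^*(u\cdot V_t)\}^{1/2}dt. \tag{A.4}$$

Use as kernels the conditional law of $X_{2N}$ given $X_0$ and the conditional law of $X_0$ given $X_{2N}$. Each is unchanged when we tilt by a function of the conditioning variable. Hence each carries the tilted law at one end to the tilted law at the other, with error at most the left side of (A.4).

*Step 4: the variance.* Under the tilt, $W_t$ is shifted by $\Sigma_tu$, so $\xi(a)$ is shifted by $a\cdot u$. Let $A$ be a matrix with rows $a_i$ and adjoint $A^\dagger$ in $L^2(\nu)$. Put $\Gamma_{ij}=\operatorname{Cov}\{\xi(a_i),\xi(a_j)\}$. Then
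$$\sum_{i,j}\nu_i\nu_jg_ig_j\Gamma_{ij}=\frac2t\|A^\dagger g\|_2^2. \tag{A.5}$$
Taking $A=I+A_k$ shows that the first term of (A.3) contributes at most $Ct^{-1/2}\|u-A_ku\|_2$ to the standard deviation. Its integral over both stages is at most $Cb_2$.

For the second term, take $A=A_v$ with $l\le v\le l+1\le k$. Then $4^{l+1}\le t$ and $\Gamma_{ii}\le C4^l/t$. For an integer $q\ge1$, the matrix $(\Gamma_{ij}^{q-1})$ is positive semidefinite, so it equals $(\sum_rz_{ri}z_{rj})$ for some vectors $z_r$. Applying (A.5) to each vector $gz_r$ and adding gives
$$\sum_{i,j}\nu_i\nu_jg_ig_j\Gamma_{ij}^q\le\frac Ct\Big(\frac{C4^l}t\Big)^{q-1}\|g\|_2^2. \tag{A.6}$$

Define the Hermite variables $h_q(a)$ by
$$\exp\{z\xi(a)-\tfrac12z^2\operatorname{Var}\xi(a)\}=\sum_q z^qh_q(a)/q!.$$
Different orders are orthogonal, and $\mathbb Eh_q(a_i)h_q(a_j)=q!\,\Gamma_{ij}^q$. Let
$$\psi(y)=c_1(e^y-1-y)+2c_2(e^{2y}-1-2y).$$
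Shifting $\xi(a)$ by $a\cdot u$ turns $\Psi(a)$ into $\sum_q\psi^{(q)}(a\cdot u)h_q(a)/q!$. Put $w_l=(A_{l+1}-A_l)u$. By (A.6),
$$\operatorname{Var}^*\Big\{\sum_i\nu_iw_{l,i}\Psi(a_{v,i})\Big\}\le\frac Ct\sum_{q\ge1}\frac{(C4^l/t)^{q-1}}{q!}\,\|w_l\,\psi^{(q)}(A_vu)\|_2^2 .$$

On $[-C_0,C_0]$ we have $|\psi^{(q)}|\le C2^q$. In both stages $\psi'(0)=0$, and in the first stage also $\psi''(0)=0$. Moreover $\|w_l\,A_vu\|_2\le b_4\|w_l\|_4$, since $\|A_vu\|_4\le b_4$. So the standard deviation is at most
$$Ct^{-1/2}b_4\|w_l\|_4+C\|w_l\|_2\times\begin{cases}4^lt^{-3/2},&4^{l+1}\le t<N,\\ 2^lt^{-1},&N<t<2N.\end{cases}$$
Its integral over $t$ is at most $C(\sqrt N\,b_4\|w_l\|_4+2^l\|w_l\|_2)$. Summing over $l$ bounds (A.4) by $C(b_2+\sqrt N\,b_4^2)$. ∎

**Proof of Theorem 2.1** We may assume that $\beta_k\le1$. Put $\rho^2=4^k/N+\beta_k^2$. Let $\mathcal P'$ and $\mathcal G'$ be the experiments of size $N/2$. By sufficiency, $\mathcal P$ is equivalent to $\mathcal P'\otimes\mathcal P'$, and $\mathcal G$ to $\mathcal G'\otimes\mathcal G'$. We localize by sample splitting, as in Nussbaum (1996).

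First fix $g\in\mathcal F$, and put $\nu=g\mu$ and $u=f/g-1$. Let $A_l=0$ for $l\le k$, and $A_lh=S_l(gh)/g$ for $l>k$. For $l>k$ we have $\|u-A_lu\|_\infty\le2C_0\epsilon_l$. The conditions of Lemma A.1 hold with a larger constant, and
$$b_2\le C2^k(\|f-g\|_4+\beta_k),\qquad b_4\le C(\|f-g\|_4+\beta_k).$$

In $\mathcal P'$ the means are $(N/2)\nu_i(1+u_i)$. In $\mathcal G'$ the variable $N\sqrt{\nu_i}(y_i-\sqrt{\nu_i})$ has variance $(N/2)\nu_i$ and mean $(N/2)\nu_i(2\sqrt{1+u_i}-2)$. We have
$$|e^{u_i/2}-\sqrt{1+u_i}|+|2\sqrt{1+u_i}-2-u_i|\le Cu_i^2 .$$
So these laws are within $C\sqrt N\|f-g\|_4^2$ of the laws $P_u$ and $G_u$ of size $N/2$. Now use $2^kx\le4^k/\sqrt N+\sqrt Nx^2$. We obtain kernels in both directions between $\mathcal P'$ and $\mathcal G'$, depending on $g$ but not on $f$, with error at most
$$C\sqrt N(\rho^2+\|f-g\|_4^2). \tag{A.7}$$

Next we estimate $f$ from either $\mathcal P'$ or $\mathcal G'$. Split the experiment into five independent copies of size $N/10$. In a Poisson copy, apply $S_k$ to the vector $(10n_i/(N\mu_i))$. In a Gaussian copy, apply $S_k$ to $(y_i/\sqrt{\mu_i})$, truncate to $[0,\sqrt{C_0}]$, and square. By (2.3) and (2.4), the mean squared error in every cell is at most $C\rho^2$.

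The median of the five estimates has error above $x\rho$ with probability at most $Cx^{-6}$. Its error therefore has fourth moment at most $C\rho^4$. From a countable dense subset of $\mathcal F$, choose $\hat f$ nearest to the vector of medians in $\|\cdot\|_4$, up to an error $\rho$. Then $\mathbb E_f\|\hat f-f\|_4^2\le C\rho^2$.

To compare $\mathcal P'\otimes\mathcal P'$ with $\mathcal P'\otimes\mathcal G'$, compute $\hat f$ from the first factor and apply the kernels with $g=\hat f$ to the second. To compare $\mathcal P'\otimes\mathcal G'$ with $\mathcal G'\otimes\mathcal G'$, compute $\hat f$ from the second factor and transform the first. By (A.7), each error is at most $C\sqrt N\rho^2$. ∎

**Proof of Lemma 2.1** The argument is a regularized, multiscale form of iterated outlier removal; compare Dunagan and Vempala (2004). Choose $\alpha>D$ and $\eta>0$ with $s-\eta/2\ge\sigma(\alpha+\eta)$. Then $m_l\le C2^{\alpha l}$.

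Let $Q$ be a dyadic cube of level $l\ge1$ that contains a cell, and let $x_Q$ be the location of one such cell. For $x_i\in Q$, let $\phi_{Q,i}$ be the vector of monomials of degree at most $\ell$ in $2^l(x_i-x_Q)$. Its dimension and length are bounded. For a set $J$ of cells, put
$$w_Q=\mu(Q)+2^{-\alpha l},\qquad \kappa_Q=4^{-sl}w_Q,\qquad \Lambda_Q=2^{\eta l}/w_Q,$$
$$M_Q(J)=\kappa_QI+\sum_{j\in J,\ x_j\in Q}\mu_j\phi_{Q,j}\phi_{Q,j}^T .$$

Start with all the cells in $J$. Whenever some $i\in J$ and some cube $Q\ni x_i$ of level $l\ge l_0$ satisfy
$$\phi_{Q,i}^TM_Q(J)^{-1}\phi_{Q,i}>\Lambda_Q,$$
delete $i$ and charge its weight to $Q$. This deletion multiplies $\det M_Q$ by
$$1-\mu_i\phi_{Q,i}^TM_Q^{-1}\phi_{Q,i}\le e^{-\mu_i\Lambda_Q},$$
and no deletion increases any of the determinants.

The eigenvalues of $M_Q$ always lie between $\kappa_Q$ and $C4^{sl}\kappa_Q$. Hence the total weight charged to $Q$ is at most $Cl/\Lambda_Q=Cl2^{-\eta l}w_Q$. At each level $\sum_Qw_Q\le C$. So the deleted weight is at most $C\sum_{l\ge l_0}l2^{-\eta l}$, which is at most $1/2$ for a suitable constant $l_0$.

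Let $J$ be the final set. For $l\ge l_0$ and $i,j\in J$, put
$$\tilde S_l(i,j)=\mu_j\,\phi_{Q,i}^TM_Q(J)^{-1}\phi_{Q,j}$$
if both cells lie in the same cube $Q$ of level $l$, and put $\tilde S_l(i,j)=0$ otherwise. This ridge fit is self-adjoint in $L^2(\mu)$, with eigenvalues in $[0,1]$. By the stopping rule,
$$\sum_j\tilde S_l(i,j)^2/\mu_j\le\phi_{Q,i}^TM_Q^{-1}\phi_{Q,i}\le\Lambda_Q\le2^{(\alpha+\eta)l}.$$

Let $g$ be $f$ or $\sqrt f$, where $f\in H$. Since $f\ge1/L$, both lie in a fixed Hölder ball of order $s$. Taylor expansion gives $g(x_i)=\phi_{Q,i}^Tc+r_i$ on $Q$, with $|c|\le C$ and $|r_i|\le C2^{-sl}$. By the Cauchy–Schwarz inequality, the bias on the polynomial part is
$$\kappa_Q|\phi_{Q,i}^TM_Q^{-1}c|\le\sqrt{\kappa_Q\Lambda_Q}\,|c|,$$
and
$$|(\tilde S_lr)_i|\le C\sqrt{\Lambda_Q\mu(Q)}\,2^{-sl}.$$
Thus $\|\tilde S_lg-g\|_\infty\le C2^{-(s-\eta/2)l}$. Take $S_k=\tilde S_l$ with $l=\lfloor2k/(\alpha+\eta)\rfloor$ when this level is at least $l_0$, and take $S_k=0$ otherwise. ∎

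The next lemma is a quantitative form of Poissonization; see Low and Zhou (2007). The device of hiding artificial observations among genuine ones is also used by Axelrod, Garg, Sharan and Valiant (2020).

**Lemma A.2** Let $s>0$ and $\alpha>D$, and let $\mu$ be any probability measure on $E$. For $f\in H$ with $\int f\,d\mu=1$, compare $N$ draws from $f\,d\mu$ with a Poisson process of intensity $Nf\,d\mu$. The Le Cam distance is at most $CN^{-s/(2s+\alpha)}$, uniformly in $\mu$.

*Proof.* We may assume that $N\ge4$. Put $\rho=N^{-s/(2s+\alpha)}$. From $\lfloor N/4\rfloor$ observations, form the orthogonal series estimator in $L^2(\mu)$ on the piecewise polynomials of degree at most $\ell$ and dyadic level $l$. Its squared bias is at most $C4^{-sl}$, and its integrated variance is at most $C2^{\alpha l}/N$. Balance these terms and project onto the closed convex parameter set. This gives a density $\hat f$ with $\mathbb E_f\|\hat f-f\|_2\le C\rho$.

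We now turn a sample of size $n\ge N/2$ into one of size $n'$. If $n'\le n$, discard observations. Otherwise compute $\hat f$ from the first $\lfloor N/4\rfloor$ observations, add $n'-n$ draws from $\hat f\,d\mu$, and forget the order.

Condition on the observations used for $\hat f$. Compare a shuffled sample of $q$ genuine observations and one artificial observation with a sample of $q+1$ genuine ones. The likelihood ratio is $(q+1)^{-1}\sum_j\hat f(X_j)/f(X_j)$, which has variance at most $L\|\hat f-f\|_2^2/(q+1)$. Replace the artificial observations by genuine ones, one at a time, always with $q\ge N/4$. The total expected error is at most $C|n'-n|\rho/\sqrt N$.

Let $N'$ be Poisson with mean $N$, and apply this with $(n,n')=(N,N')$ and $(N',N)$. The lemma follows from $\mathbb E|N'-N|\le\sqrt N$ and $P(N'<N/2)\le4/N$. ∎

**Proof of Theorem 2.3** Clearly (a) implies (b).

*(c) implies (a).* Take $R$ from Theorem 2.2, and let $U\ge2T$. Both $\mathcal G$ and $\mathcal G_{R^c}\otimes\mathcal P_R$ contain the observations $y_j$, $j\notin R$.

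For $i\in R\setminus I(r,U)$, let $J_i$ consist of the cells outside $R$ that lie in $B(x_i,r)$. Then $N\mu(J_i)\ge U/2$. The estimator
$$\hat\theta_i=\sum_{j\in J_i}\sqrt{\mu_j}\,y_j\Big/\mu(J_i)$$
of $\sqrt{f(x_i)}$ has bias at most $Cr^{s\wedge1}$ and variance at most $1/(2U)$. For $i\in R\cap I(r,U)$, put $\hat\theta_i=1$.

In either experiment, discard the data on $R$ and simulate data of the other kind, using $\hat\theta_i^2$ in place of $f(x_i)$. By (A.1), the error is at most
$$C\{T(r^{2(s\wedge1)}+U^{-1})+N\mu(I(r,U))\}^{1/2}.$$
This proves (2.6). Let $N\to\infty$, then $r\to0$ and $U\to\infty$, and finally $T\to\infty$.

*Each of (b) and (d) implies (c).* Suppose that (c) fails for some $r,U$. Cover the cube by finitely many sets of diameter at most $r/2$. Along a subsequence, we find cell locations $z$ and a constant $c>0$ with
$$c\le b:=N\mu(B(z,r/2))\le N\mu(B(z,r))\le U.$$

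Let $\chi$ be a translate of a fixed smooth function with values in $[0,1]$, equal to one on $B(z,r/2)$ and zero outside $B(z,r)$. For a small fixed $\epsilon>0$, both the constant $1$ and
$$g=\frac{1+\epsilon\chi}{1+\epsilon\int\chi\,d\mu}$$
are parameters. Write $P_1,P_g$ for their multinomial laws. Since $g\ge e^{-\epsilon U/N}$,
$$P_g\ge e^{-\epsilon U}P_1. \tag{A.8}$$
The probabilities of seeing no observation in $B(z,r/2)$ are $e^{-b}+o(1)$ and $e^{-(1+\epsilon)b}+o(1)$. So $\|P_1-P_g\|$ is bounded away from zero.

Suppose that this pair is within $o(1)$ of normal laws with variance one and means $0$ and $t_N\ge0$. Kernels cannot increase total variation, so eventually $t_N\ge t_0>0$. Kernels also preserve (A.8). Writing $\Phi$ for the standard normal distribution function, we obtain
$$\Phi(x-t_0)\ge e^{-\epsilon U}\Phi(x)\quad\text{for every }x.$$
This is false as $x\to-\infty$, so (b) fails.

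Now suppose that (d) holds, and let $i$ be the cell at $z$. The event $|\hat p_i/\mu_i-1|<\epsilon/3$ has $P_1$-probability tending to one. By (A.8), its $P_g$-probability stays away from zero. Since $g(z)\to1+\epsilon$, this contradicts (d).

*(c) implies (d) when $\liminf N\min\mu_i>0$.* In this case $I(r,U)$ is eventually empty. Hence $\min_iN\mu(B(x_i,r))\to\infty$ for every $r$, and we use only this property.

Choose a maximal $r$-separated set of cell locations. Its size is bounded for fixed $r$. For each cell $i$, take the nearest chosen location $z$, and estimate $f(x_i)$ by the count in $B(z,r)$ divided by $N\mu(B(z,r))$. By Chebyshev's inequality, the largest error is at most $Cr^{s\wedge1}+o_P(1)$, uniformly in $f$. Letting $r$ tend to zero slowly gives (d), because $f\ge1/L$. ∎

**Proof of Theorem 3.1** (i) Partition $E$ into finitely many Borel sets $E_i$ of diameter at most $\delta_N$, where $\sqrt N\delta_N^{s\wedge1}\to0$, and discard the null sets. Put $\mu_i=\mu(E_i)$ and choose $x_i\in E_i$. By compactness, $\inf_{x\in E}\mu(B(x,r/2))>0$ for every $r>0$. So these tables satisfy (c).

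Put $f^*=f/\sum_i\mu_if(x_i)$. For any fixed $L'>L$, all these functions lie in $H(s,L')$ when $N$ is large. The step function with value $f^*(x_i)$ on $E_i$ is a density, and it is uniformly within $C\delta_N^{s\wedge1}$ of $f$. Substituting it for $f$ changes both experiments by $o(1)$ in Hellinger distance.

After this substitution, the cell counts are sufficient in one experiment and the variables $Y(E_i)/\sqrt{\mu_i}$ in the other. They form $\mathcal M$ and $\mathcal G$ at the parameter $f^*$, so Theorem 2.3 applies.

(ii) We use a sign-guessing problem of the kind introduced by Brown and Zhang (1998). Choose $\alpha\in(2s,D)$. Along a sequence $\delta\to0$, the set $E$ contains at least $\delta^{-\alpha}$ points at mutual distances above $5\delta$. By (3.1), there is a positive integer $q=\delta^{-o(1)}$ such that $\mu(B(x,\delta))>2^{-q}$ for all $x\in E$.

Around each chosen point, consider the balls of radii $\delta(1+j/q)$, $0\le j\le q$. For some consecutive pair, the outer ball has at most twice the measure of the inner ball, since otherwise the last ball would have measure above one. Group the inner measures into $q$ dyadic ranges. We obtain $n\ge\delta^{-\alpha}/q$ disjoint outer balls whose inner balls all have measure in one range $(b,2b]$. Note that $b\le1/n\to0$.

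Put $\lambda=10^{-3}$ and $N=\lfloor\lambda/b\rfloor$. Then $N\mu$ gives mass at least $\lambda-o(1)$ to each inner ball and at most $4\lambda$ to each outer ball.

Choose smooth functions $\chi_1,\dots,\chi_n$ with values in $[0,1]$, each equal to one on its inner ball and zero outside its outer ball. Their derivatives of order $k$ can be bounded by $C_k(q/\delta)^k$. For independent uniform signs $\theta_j$, put
$$g_\theta=1+n^{-1/2}\sum_j\theta_j\chi_j,\qquad f_\theta=g_\theta\Big/\int g_\theta\,d\mu .$$
The Hölder norm of $g_\theta-1$ is at most $Cn^{-1/2}(q/\delta)^s$, which tends to zero because $\alpha>2s$. So eventually every $f_\theta$ is a parameter.

Consider the problem of guessing more than half the signs correctly. By Lemma A.2, we may replace $\mathcal D_N$ by the Poisson process. Under the prior,
$$N\,\mathbb E\Big(\int g_\theta\,d\mu-1\Big)^2\le16Nb^2\to0.$$
By (A.1), we may therefore replace $f_\theta$ by $g_\theta$ in both experiments, changing the probability of success by $o(1)$. The balls now give independent problems, and the signs are independent given the data. Guessing each sign by its posterior mode is optimal.

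In the Poisson experiment, the two intensities on one ball differ in total mass by at most $8\lambda/\sqrt n$. So each guess is correct with probability at most $1/2+4\lambda/\sqrt n$. By the central limit theorem, the probability of success is at most $\Phi(8\lambda)+o(1)$.

In white noise, each guess is correct with probability at least $\Phi(\sqrt{(\lambda-o(1))/n})$. So the probability of success is at least $\Phi(\sqrt{2\lambda/\pi})-o(1)$.

Since $\sqrt{2\lambda/\pi}>8\lambda$, the Le Cam distance stays away from zero along this sequence of sample sizes. ∎
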